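\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{\indent Theorem}[section]
\newtheorem{prop}[theo]{\indent Proposition}
\newtheorem{rem}[theo]{\indent Remark}
\newtheorem{lem}[theo]{\indent Lemma}
\newtheorem{defin}[theo]{\indent Definition}
\newtheorem{ass}[theo]{\indent Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathbf m}
\newcommand{\tr}{\operatorname{tr}}

\title[Double criticality]{Double criticality for Hawkes processes with inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a Hawkes process with one excitatory and one inhibitory population of fixed sizes, exponential weight functions, and rectified linear rates with positive baselines. We let both eigenvalues of its drift matrix tend to zero on the scale $1/n$. In time $n\log n$ an excitatory unit then fires of the order of $n^4$ spikes, and its rescaled count converges, in finite-dimensional distributions, to a possibly killed subordinator. The Laplace exponent is given by the initial slope of a Fisher--KPP travelling wave and does not depend on the baselines. When both eigenvalues equal zero, the count at time $t$ is of order $(t/\log t)^4$, with an explicit $1/4$-stable limit law. When the rescaled eigenvalues have non-real limits with negative real part, the stationary firing rate is asymptotic to an identified multiple of $n^3/\log n$, whereas the linear rate equation predicts $O(n^2)$.
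\end{abstract}

\maketitle

\section{Introduction and main results}

Take $N_+\ge1$ excitatory and $N_-\ge 1$ inhibitory units, and let $Z^i_\pm(t)$ be the number of spikes of the $i$-th unit of population $\pm$ up to time $t$. This unit spikes at rate $a^i_\pm+\max(X_\pm(t-),0)$, where $a^i_\pm>0$ and
\begin{align*}
dX_+&=-\nu_+X_+\,dt+\frac{c_{++}}{N_+}\sum_i dZ^i_++\frac{c_{-+}}{N_-}\sum_j dZ^j_-,\\
dX_-&=-\nu_-X_-\,dt+\frac{c_{+-}}{N_+}\sum_i dZ^i_++\frac{c_{--}}{N_-}\sum_j dZ^j_-.
\end{align*}
Here $\nu_\pm>0$, $c_{++},c_{+-}\ge0$ and $c_{-+},c_{--}\le0$. Write $x^\pm=\max(\pm x,0)$. The generator of the Markov process $X=(X_+,X_-)$ is
\begin{multline*}
Af(x,y)=-\nu_+x\partial_xf-\nu_-y\partial_yf+\sum_i(a^i_++x^+)\Big[f\Big(x+\frac{c_{++}}{N_+},y+\frac{c_{+-}}{N_+}\Big)-f(x,y)\Big]\\
+\sum_j(a^j_-+y^+)\Big[f\Big(x+\frac{c_{-+}}{N_-},y+\frac{c_{--}}{N_-}\Big)-f(x,y)\Big].
\end{multline*}
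In the positive quadrant, the linear part of the drift of $X$ is
$$M=\begin{pmatrix}c^*_{++}&c_{-+}\\ c_{+-}&c^*_{--}\end{pmatrix},\qquad c^*_{++}=c_{++}-\nu_+,\quad c^*_{--}=c_{--}-\nu_-.$$

The stability criterion of Br\'emaud and Massouli\'e \cite{bm} for Lipschitz rates ignores the signs of the weights. Raad and L\"ocherbach \cite{rl} made use of the signs. They proved that $X$ is positive Harris recurrent if
\begin{equation}\label{eq:rl}
\tr M<0,\qquad(\tr M)^2<4\det M,\qquad c^*_{++}>c^*_{--},
\end{equation}
provided that $\nu_+\ne\nu_-$ or that the matrix of the four weights is invertible. The region \eqref{eq:rl} has a corner, where its first two inequalities both become equalities and $M$ is nilpotent. An example is $\nu_\pm=1$, $c_{++}=2$, $c_{+-}=1$, $c_{-+}=-1$, $c_{--}=0$. We ask how much the system fires at this corner and near it.

Criticality is well understood when there is no inhibition. For light-tailed kernels, Jaisson and Rosenbaum \cite{jr} found counts of order $n^2$ in time $n$, with an integrated Cox--Ingersoll--Ross limit. Wang, Xu and Zhu \cite{wxz} obtained inverse Gaussian subordinators in a regime where whole clusters collapse to jumps. With inhibition, the limit theorems of \cite{cgmt} concern the subcritical case. Costa, Maillard and Muraro \cite{cmm} simulated a discrete-time analogue of our corner, a double unit root, and left the critical cases of their model open. In physics, unusual scaling at a double zero eigenvalue was observed in \cite{cbm}. Piuvezam, Marin, Copelli and Mu\~noz \cite{pmcm} studied such a point in the stochastic Wilson--Cowan model by simulations and scaling arguments, and reported the avalanche size exponent $5/4$ in place of the usual $3/2$. We know of no earlier limit theorem for Hawkes processes in this regime.

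We treat the whole critical window around the corner.

\begin{ass}\label{ass}
The sizes $N_\pm$ are fixed. The other coefficients depend on a parameter $n$, which runs through a sequence of reals tending to infinity, and they converge. The limits of $\nu_\pm$ and $a^i_\pm$ are positive, and
$$n\tr M\to\theta\in\R,\qquad n^2\det M\to D\in\R.$$
\end{ass}

Apart from $\theta$ and $D$, the coefficients will enter only through
$$\sigma^2=\lim_{n\to\infty}\Big(\frac{(c^*_{--}\nu_+)^2}{N_+}+\frac{c^*_{--}c_{-+}\nu_-^2}{N_-}\Big)>0.$$
Consider the problem
\begin{equation}\label{eq:wave}
v''-\theta v'=\tfrac12v^2-Dv-\lambda,\qquad v(0)=0,\qquad v\text{ positive and bounded on }(0,\infty).
\end{equation}
Up to an affine change of $v$, this is the Fisher--KPP travelling wave equation on a half-line. Call $(\theta,D,\lambda)$ \emph{regular} if $\lambda>0$, or if $\lambda=0$, $\theta<0$ and $\theta^2<4D$. We shall see that \eqref{eq:wave} then has a unique solution, and that
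$$w(\lambda):=v'(0)>0.$$

\begin{theo}\label{theo:count}
Suppose that Assumption \ref{ass} holds, and fix $X(0)\in\R^2$ and $i\le N_+$.\\
1) The finite-dimensional distributions of
$$\Big(\frac{Z^i_+(t\,n\log n)}{\sigma^2n^4}\Big)_{t\ge0},$$
viewed in $[0,\infty]$, converge to those of a possibly killed subordinator with Laplace exponent
$$\Psi(\lambda)=\frac{\lambda}{3w(\lambda)},\qquad\lambda>0.$$
2) The killing rate is $\Psi(0+)=\gamma_*/3$, where $\gamma_*$ is the largest positive root of $\gamma^2-\theta\gamma+D$, and $\gamma_*=0$ if there is none.\\
3) If $\theta=0$, then $\Psi(\lambda)=(\Delta-D)/\sqrt{12(2\Delta-D)}$, where $\Delta=\sqrt{D^2+2\lambda}$. In particular, for a fixed system with $\tr M=\det M=0$,
\begin{equation}\label{eq:stable}
\lim_{t\to\infty}E\exp\Big(-\lambda\Big(\frac{\log t}{t}\Big)^4Z^i_+(t)\Big)=\exp\Big(-\Big(\frac{\sigma^2\lambda}{288}\Big)^{1/4}\Big),\qquad\lambda>0.
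\end{equation}
\end{theo}

If $\theta<0$ and $\theta^2<4D$, the hypotheses of \cite{rl} hold for large $n$. (When $\nu_+=\nu_-$, the matrix of the weights is $M+\nu_+I$, which is then invertible.) Thus $X$ has a unique invariant probability measure $\mu_n$.

\begin{theo}\label{theo:stat}
Suppose that Assumption \ref{ass} holds with $\theta<0$ and $\theta^2<4D$.\\
1) The stationary firing rate of each excitatory unit satisfies
$$a^i_++\mu_n(\max(X_+,0))\sim\frac{\sigma^2}{3w(0)}\,\frac{n^3}{\log n}.$$
2) For $0<\alpha<3$ and $b>0$,
$$\mu_n(X_+\le n^\alpha)\to\frac\alpha3,\qquad \mu_n(X_+>b\sigma^2n^3)\sim\frac1{3\log n}\int_b^\infty e^{-w(0)x}\,\frac{dx}x.$$
\end{theo}

\begin{rem}
None of these limits involves the baselines $a^i_\pm$. By contrast, the equilibrium of the linear rate equation is linear in the baselines, and it is $O(\|M^{-1}\|)=O(n^2)$. For $\theta=D=0$, the L\'evy measure of the limit in Theorem \ref{theo:count} is a multiple of $s^{-5/4}ds$. So the macroscopic bursts of the Hawkes process have the exponent reported in \cite{pmcm} for the Wilson--Cowan model.
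\end{rem}

Informally, a large burst follows the equation $\ddot x=\theta\dot x-Dx+\sqrt x\,\dot W$, with $\dot W$ a white noise, until $x$ hits zero. The rectification then resets the system. The key to the proofs is that the occupation measure of such a burst is explicit: it is $dx/x$ times the law at ``time'' $x$ of a killed L\'evy process built from \eqref{eq:wave}. We characterise this measure by a uniqueness result and show that it describes $X$ at all heights between $1$ and $n^3$. The factor $3\log n$ is the integral of $dx/x$ over this range.

We borrow two ideas. The link between travelling waves and branching mechanisms goes back to Neveu \cite{neveu}; see \cite{klmr} for super-Brownian motion. The harmonic function of killed integrated Brownian motion comes from \cite{gjw}, and Denisov and Wachtel \cite{dw} used it to study integrated random walks. We also note that the same noise and the $3/2$-stable law appear together in the equation of Le Gall and Perkins \cite{lp} for local times of super-Brownian motion.

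\section{Proof of Theorems \ref{theo:count} and \ref{theo:stat}}

The letters $c,C$ denote positive constants which may change from line to line and do not depend on $n$. We always take $n$ large.

\subsection{A L\'evy process associated with the wave}
Put $F(s)=s^2/2-Ds-\lambda$. For regular parameters, $F$ has exactly one positive root, $s_+=D+\sqrt{D^2+2\lambda}$.

\begin{prop}\label{prop:levy}
For regular parameters, \eqref{eq:wave} has a unique solution, and $w=v'(0)>0$. There is a function
\begin{equation}\label{eq:lk}
\psi(s)=-w+b_1s+b_2s^2+\int_{(-\infty,0)}(e^{su}-1-su1_{\{u>-1\}})\,\Pi(du),\qquad s\ge0,
\end{equation}
with $b_2\ge0$ and $\Pi$ a L\'evy measure, which has the sign of $s-s_+$ on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:psi}
\psi\,(\psi'+\theta)=F\ \text{ on }(0,\infty),\qquad \psi(s)\sim s^{3/2}/\sqrt3\ \text{ as }s\to\infty.
\end{equation}
\end{prop}

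\begin{proof}
{\bf Part 1.} Let $v\ge0$ be a bounded non-constant solution of $v''-\theta v'=F(v)$ on $[0,\infty)$, so that $(e^{-\theta t}v')'=e^{-\theta t}F(v)$. If $v<s_+$ and $v'\le0$ at some time, then $v$ is non-increasing afterwards and converges to a zero of $F$ in $[0,s_+)$. For $\lambda>0$ there is no such zero. For $\lambda=0$ the origin is a focus, so $v$ would change sign. Similarly, $v>s_+$ and $v'\ge0$ cannot hold together. Hence $v$ is strictly monotone, and $(v,v')$ tends to the saddle point $(s_+,0)$. Each branch of the stable manifold of a saddle is a single orbit, so $v$ is determined by $v(0)$.

{\bf Part 2.} Fix $K>s_+$ and $s\in(0,K)$. Let $p_0=0$, and let $p_{l+1}$ be the bounded solution on $[0,\infty)$ of
$$-p''+\theta p'+F'(K)p=F(K)+\tfrac12p_l^2,\qquad p(0)=K-s.$$
We have $F(K)>0$, $F'(K)>0$ and $F(K)+K^2/2\le KF'(K)$. The maximum principle and induction show that $0\le p_l\le p_{l+1}\le K$, and that $p_l(t)$ is a polynomial in $K-s$ with nonnegative coefficients. Thus $v(t,s)=K-\lim_lp_l(t)$ is a bounded nonnegative solution of $v''-\theta v'=F(v)$ starting from $s$. It does not depend on $K$, by Part 1, and $-\partial_s^2v(t,\cdot)$ is completely monotone.

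The class of functions with completely monotone second derivative is closed under pointwise limits. So it contains
$$\psi(s):=\lim_{t\downarrow0}\frac{s-v(t,s)}t.$$
By Part 1, $\psi$ has the sign of $s-s_+$ and $\partial_tv=-\psi(v)$. Differentiating in $t$ gives the equation in \eqref{eq:psi}. By convexity, $w:=-\psi(0+)$ is finite and nonnegative. Bernstein's theorem applied to $\psi''$ now gives \eqref{eq:lk}.

If $\lambda>0$ and $w=0$, then $\psi'+\theta=F/\psi\to+\infty$ at $0$, which contradicts convexity. If $\lambda=0$, then $\psi'\ge-\theta>0$. In both cases $w>0$, and the solution of $v'=-\psi(v)$, $v(0)=0$, solves \eqref{eq:wave}. Finally, for $s>s_+$ we have
$$\tfrac12\psi(s)^2+\theta\int_{s_+}^s\psi=\int_{s_+}^sF,\qquad 0\le\int_{s_+}^s\psi\le s\psi(s),$$
which gives the asymptotics.
\end{proof}

For $\theta=D=\lambda=0$ we put $\psi(s)=s^{3/2}/\sqrt3$. This function also satisfies \eqref{eq:lk} and \eqref{eq:psi}, with $w=0$. In all cases, define sub-probability measures $Q_x$ on $\R$ and a measure $\m$ on $\{x>0\}$ by
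\begin{equation}\label{eq:m}
\int e^{su}Q_x(du)=e^{x\psi(s)},\qquad\m(dx,du)=\frac{dx}x\,Q_x(du).
\end{equation}
The $x$-marginal of $\m$ is $e^{-wx}dx/x$. We write $\m_0$ for the measure with $\theta=D=\lambda=0$.

\subsection{Lyapunov functions for the limit operator}
For $z=(x,u)$ put
$$L=(u+\theta x)\partial_x-Dx\,\partial_u+\frac x2\partial_u^2-\lambda x,\qquad L_0=u\,\partial_x+\frac x2\partial^2_u,$$
$$d_rz=(x/r^3,u/r^2),\qquad\rho(z)=(x^4+u^6)^{1/12}.$$
Let $\Omega=\R^2\setminus\{0\}$ and $\Gamma=\{x=0,\,u<0\}$. A function has \emph{degree} $p$ if $f\circ d_r=r^{-p}f$ for all $r>0$. Thus $\rho$ has degree $1$, and $L_0$ lowers degrees by $1$. The image of a measure $G$ under $d_r$ is denoted by $G^r$.

Fix a smooth function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $\chi'<0$ on $(1,2)$. Put $\chi_r=\chi(\rho/r)$. Fix also a smooth convex function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta'=1$ on $[1,\infty)$.

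Let $U$ be Tricomi's confluent hypergeometric function, and put
$$h(x,u)=|x|^{1/3}\varphi\Big(\frac{(4/9)^{1/3}u}{|x|^{2/3}}\Big),\qquad
\varphi(s)=\begin{cases}U(-\frac16,\frac23,s^3),&s\ge0,\\[2pt] \frac16e^{s^3}U(\frac56,\frac23,-s^3),&s\le0.\end{cases}$$
This is the harmonic function of \cite{gjw}, see also \cite[(4)]{dw}, evaluated at $(x^2/2,u)$.

\begin{lem}\label{lem:h}
The function $h$ extends smoothly to $\Omega$, has degree $1$, is positive off $\Gamma$, and satisfies $L_0h=0$. It vanishes on $\Gamma$ with all its derivatives. For $p\in\{1/2,3/2\}$ there is a function $W_p\in C^\infty(\Omega)$ of degree $p$ such that
$$L_0W_p\le-c\rho^{p-1}\ \text{ on }\{x\ge0\},\qquad W_{1/2}\ge c\rho^{1/2},\qquad W_{3/2}\ge c\rho^{3/2}-h^{3/2}.$$
\end{lem}

\begin{proof}
By Kummer's equation and the expansion of $U$ at $0$, $\varphi$ is a smooth solution of $\varphi''-3s^2\varphi'+\frac32s\varphi=0$, with $\varphi'(0)>0$. This equation says that $L_0h=0$. Since $U'(a,b,t)=-aU(a+1,b+1,t)$, and $U(a,b,t)>0$ for $a,t>0$, we have $\varphi'>0$ and $\varphi>0$ on $\R$.

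The function $t^aU(a,b,t)$ is smooth in $1/t\in[0,\infty)$ and equals $1$ at $1/t=0$. So, up to smooth positive factors, $h$ equals $\sqrt u$ near $\{x=0,u>0\}$ and $x^2e^{4u^3/(9x^2)}$ near $\Gamma$. Hence every positive power of $h$ is smooth on $\Omega$ and vanishes on $\Gamma$ with all its derivatives.

The function $L_0h^p=\frac x2p(p-1)h^{p-2}(\partial_uh)^2$ has the strict sign of $p-1$ for $x>0$, and vanishes for $x=0$. The function $g_p=\rho^p(2-xu\rho^{-5})$ satisfies $g_p\ge\rho^p$, and $L_0g_p=-\rho^{p-1}$ for $x=0$. By compactness of $\{\rho=1,x\ge0\}$, we may take $W_{1/2}=h^{1/2}+\varepsilon g_{1/2}$ and $W_{3/2}=-h^{3/2}+\varepsilon g_{3/2}$ with $\varepsilon$ small.
\end{proof}

Put $\omega=-L_0(h\chi_1)\in C_c^\infty(\Omega)$, so that $L_0(h\chi_r)=-\omega\circ d_r$. The number $G^r(\omega)$ plays the role of the flux of $G$ through the scale $r$.

\subsection{Uniqueness for the limit equation}
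In this subsection the parameters $(\theta,D,\lambda)$ are either regular or all zero.

\begin{defin}
A nonnegative Radon measure $G$ on $\Omega$, carried by $\{x\ge0\}$, is \emph{admissible} for $L$ if
\begin{itemize}
\item $G(Lf)=0$ for all $f\in C_c^\infty(\Omega)$ which vanish on $\Gamma$;
\item $\sup_{r>0}G(r\le\rho\le2r)<\infty$;
\item $G(\rho\ge1)<\infty$, in the case of regular parameters.
\end{itemize}
\end{defin}

We need two classical facts on the half-plane $\{x>0\}$. There, $\sqrt x\,\partial_u$ and its bracket with the drift of the adjoint $L^*$ span $\R^2$. By H\"ormander's theorem \cite{hor}, distributional solutions of $L^*g=0$ are smooth. By Bony's maximum principle \cite{bony}, the zeros of a nonnegative solution propagate along $\pm\partial_u$ and along the drift. Since $u+\theta x$ takes both signs on every vertical line,
\begin{equation}\label{eq:bony}
\text{a nonnegative solution of $L^*g=0$ on $\{x>0\}$ is positive or identically zero.}
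\end{equation}

\begin{prop}\label{prop:unique}
The admissible measures are the nonnegative multiples of $\m$. Moreover, $\m^r\to\m_0$ vaguely on $\Omega$ as $r\to0$, and $\m_0(\omega)>0$.
\end{prop}

\begin{proof}
{\bf Part 1.} We show that $\m$ is admissible. The measure $\m^r$ has the form \eqref{eq:m}, with kernels $Q^r_x$ and exponent $\psi_r(s)=r^3\psi(s/r^2)$. This exponent tends to $s^{3/2}/\sqrt3$ as $r\to0$. For $r\le1$ and bounded $x$,
$$\int(1-e^u)^2Q^r_x(du)=e^{x\psi_r(0)}-2e^{x\psi_r(1)}+e^{x\psi_r(2)}\le Cx.$$
Hence $Q_x^r(|u|>\varepsilon)\le C_\varepsilon x$. Together with $Q_x(\R)=e^{-wx}$, this gives the two bounds in the definition. With the continuity theorem for Laplace transforms, it also gives $\m^r\to\m_0$.

Let $f\in C_c^\infty(\Omega)$. By Fourier inversion, $f(x,u)=\int\hat f(x,s)e^{su}|ds|$, where $s$ runs over the line $\operatorname{Re}s=1$ and $\hat f$ decays rapidly in $s$. The equation in \eqref{eq:psi} holds on this line by analytic continuation. Therefore
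$$\frac1xQ_x(Lf)=\int\big[(\psi'+\theta)\partial_x\hat f+F\hat f\big]e^{x\psi}|ds|=\int(\psi'+\theta)\,\partial_x(\hat fe^{x\psi})\,|ds|.$$
Integrate over $x>0$. By \eqref{eq:lk}, and since $f$ vanishes near the origin,
$$\m(Lf)=-\int(\psi'(s)+\theta)\hat f(0,s)\,|ds|=-\int uf(0,u)\,\Pi(du).$$
This is zero if $f$ vanishes on $\Gamma$.

{\bf Part 2.} Let $G$ be admissible, and let $b\in C_c^\infty(\R\setminus\{0\})$. Test with $x\chi(|x|/\varepsilon)b(u)$ and let $\varepsilon\to0$. This gives $G(ub(u)1_{\{x=0\}})=0$. So $G$ does not charge $\{x=0\}$, and it has a smooth density. If $b$ is supported in $(0,\infty)$, we may also test with $\chi(|x|/\varepsilon)b(u)$, and we find
\begin{equation}\label{eq:influx}
\lim_{\varepsilon\to0}G\big(\varepsilon^{-1}|\chi'(x/\varepsilon)|\,u\,b(u)\big)=0.
\end{equation}

For $s<r\le1$, test with $f=h(\chi_r-\chi_s)$. Since $(L-L_0)f=O(\rho)$, we get $G^r(\omega)-G^s(\omega)=O(r)$. Thus $\Phi(G)=\lim_{r\to0}G^r(\omega)$ exists. If $L=L_0$, the same test shows that $G^r(\omega)=\Phi(G)$ for all $r>0$.

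The measure $G^r$ is admissible for the operator $L^r$ with parameters $(r\theta,r^2D,r^4\lambda)$. As $r\to0$, these measures are vaguely relatively compact. Every limit point $G^0$ is admissible for $L_0$, and $\Phi(G^0)=\Phi(G)$.

{\bf Part 3.} Let $G$ be admissible for $L_0$. The function $f=\zeta(h-W_{1/2})$ vanishes near $\Gamma\cup\{0\}$. On $\{x\ge0\}$ it satisfies $L_0f\ge0$, with strict inequality where $h>W_{1/2}+1$. As $\rho\to\infty$, we have $f-h=o(\rho)$ and $\partial_u(f-h)=o(1/\rho)$. For the latter, note that $\zeta'\ne1$ forces $h=o(\rho)$, and that $\partial_uh$ vanishes at the zero of $h$ on $\{\rho=1\}$. It follows that
$$L_0(f\chi_R)=\chi_RL_0f-\omega\circ d_R+o(1)1_{\{R\le\rho\le2R\}}\qquad(R\to\infty).$$
Integrating gives $\Phi(G)=G(L_0f)$. By \eqref{eq:bony}, $\Phi(G)>0$ unless $G=0$. In particular, $\m_0(\omega)>0$.

{\bf Part 4.} Now let $G$ be admissible for $L$. By Parts 2 and 3, there is $\kappa\ge0$ with $\Phi(G)=\kappa\Phi(\m)$. Let $g$ be the density of $G-\kappa\m$. We must prove that $g=0$.

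Applying $L^*$ to $\sqrt{g^2+\varepsilon^2}$ and letting $\varepsilon\to0$ gives Kato's inequality: $\mathcal D:=L^*|g|$ is a nonnegative measure on $\{x>0\}$. We claim that
\begin{equation}\label{eq:kato}
\mathcal D(f)\le\int|g|\,Lf\qquad\text{for }0\le f\in C_c^\infty(\Omega).
\end{equation}
Indeed, equality holds for $f\cdot(1-\chi(x/\varepsilon))$. The cutoff creates the extra integrand $(u+\theta x)\varepsilon^{-1}|\chi'(x/\varepsilon)|f|g|$. The integral of its positive part tends to zero, by \eqref{eq:influx} for $G$ and $\m$. This proves \eqref{eq:kato}. Taking $f=h(\chi_1-\chi_s)$ and letting $s\to0$, we obtain
\begin{equation}\label{eq:finite}
\mathcal D(h1_{\{\rho\le1\}})<\infty.
\end{equation}

{\bf Part 5.} Let $g^r$ be the density of $G^r-\kappa\m^r$. We first check that $(g^r)_{r\le1}$ is relatively compact in $L^1_{loc}(\{x>0\})$. In the coordinates $(x',u')=(x^2/2,u+r\theta x)$,
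$$x^{-1}L^r=\mathcal K+(r\theta u'/x-r^2D)\partial_{u'}-r^4\lambda,\qquad\mathcal K=u'\partial_{x'}+\tfrac12\partial_{u'}^2.$$
So the product $\tilde g$ of $g^r$ and a fixed cutoff function satisfies $\mathcal K^*\tilde g=e_1+\partial_{u'}e_2$, where $\tilde g,e_1,e_2$ are bounded in $L^1$. The semigroup $T_t$ of $\mathcal K^*$ has an explicit Gaussian kernel, which gives $\|T_t\partial_{u'}e_2\|_1\le Ct^{-1/2}\|e_2\|_1$. Hence $\|T_t\tilde g-\tilde g\|_1\le C\sqrt t$ for $t\le1$. For fixed $t$, the functions $T_t\tilde g$ are relatively compact in $L^1$. The claim follows.

Choose a sequence $r\to0$ along which $G^r\to G^0$ vaguely and $g^r\to g^0$ in $L^1_{loc}$. For $f\in C_c^\infty(\{x>0\})$, \eqref{eq:finite} gives
$$\Big|\int|g^r|\,L^rf\Big|=|\mathcal D(rf\circ d_r)|\le C\,\mathcal D(h1_{\{\rho\le Cr\}})\to0.$$
Thus $L_0^*|g^0|=0$ as well as $L_0^*g^0=0$. By \eqref{eq:bony}, $g^0$ does not change sign. So one of the measures $\pm(G^0-\kappa\m_0)$ is admissible for $L_0$, with $\Phi=0$. By Part 3, $G^0=\kappa\m_0$. This measure does not charge $\{x=0\}$, so along the sequence
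\begin{equation}\label{eq:small}
\int_{\{r\le\rho\le2r\}}|g|=\int_{\{1\le\rho\le2\}}|g^r|\to0.
\end{equation}

{\bf Part 6.} Put $f_0=h+W_{3/2}$. If $\varepsilon$ is small, then on $\{0<\rho\le2\varepsilon\}$ we have $f_0>0$ and, for $x\ge0$,
$$(L+\lambda x)f_0\le-c\rho^{1/2}+C\rho<0.$$
Compose $f_0$ with a smooth concave non-decreasing function which is the identity near $0$ and is constant above $\min_{\varepsilon\le\rho\le2\varepsilon}f_0$. Extend the result by this constant to $\{\rho\ge2\varepsilon\}$. We obtain a smooth function $f>0$ on $\Omega$ with $Lf\le0$ on $\{x\ge0\}$, the inequality being strict near the origin.

Let $\eta_R=\chi_R$ if $L=L_0$, and $\eta_R=\chi(|z|/R)$ otherwise. In the first case, $L_0\eta_R=O(1/R)1_{\{R\le\rho\le2R\}}$. In the second, $(L+\lambda x)\eta_R=O(1)1_{\{|z|\ge R\}}$. For small $r$ and large $R$, \eqref{eq:kato} gives
$$\mathcal D\big(f(1-\chi_r)\eta_R\big)+\int|g|\,|Lf|\,(1-\chi_r)\eta_R\le C\int_{\{r\le\rho\le2r\}}|g|+C\int|g|\,|(L+\lambda x)\eta_R|.$$
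The right side tends to zero as $R\to\infty$ and $r\to0$ along the sequence in \eqref{eq:small}. Hence $\mathcal D=0$, and $g=0$ near the origin. Applying \eqref{eq:bony} to $|g|$ gives $g=0$.
\end{proof}

\subsection{Estimates for the generator of $X$}
From now on Assumption \ref{ass} is in force. Put
$$\delta=-c^*_{--},\quad\beta=-c_{-+},\quad j_+=\delta\nu_+-\det M,\quad j_-=\beta\nu_-,\quad\sigma_n^2=\frac{j_+^2}{N_+}+\frac{\delta j_-^2}{\beta N_-}.$$
We have $\delta\ge\nu_-$ and $\beta c_{+-}-\delta^2\to0$. So these five numbers and $c_{+-}$ have positive limits, and $\sigma_n\to\sigma$. We use the coordinates
$$x=X_+/\sigma_n^2,\qquad y=X_-/\sigma_n^2,\qquad u=\delta x-\beta y,\qquad z=(x,u).$$
The jumps of $u$ are $\pm j_\pm/(N_\pm\sigma_n^2)$. A direct computation gives
\begin{equation}\label{eq:drift}
\begin{aligned}
Ax&=u+x\tr M+c_{++}x^-+O(1+y^-),\\
Au&=-x\det M+j_+x^-+O(1+y^-),\\
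A(u^2)-2uAu&=x+O(1+|u|+x^-+y^-).
\end{aligned}
\end{equation}
All jumps are bounded, and the total jump rate is $O(1+|x|+|u|)$. The resetting takes place in the set $B=\{2\beta y^-<\delta x^-\}$. We have
\begin{equation}\label{eq:B}
x<0,\quad u<0,\quad x^-\le C|u|\le C\rho^2\quad\text{on }B;\qquad x^-\le Cy^-\quad\text{off }B.
\end{equation}

Let $L_{n,r}$ be the operator $L$ with parameters $(r\tr M,r^2\det M,0)$, and write $f^{[r]}=rf\circ d_r$.

\begin{lem}\label{lem:taylor}
There is a constant $C_0$ with the following property. Let $r\ge1$, and suppose that the derivatives of $f$ of orders $1$ to $3$ are bounded by $K$ within distance $C_0r^{-2}$ of $d_rz$. Then
\begin{multline}\label{eq:taylor}
Af^{[r]}(z)=L_{n,r}f(d_rz)+1_B\frac{x^-}r\Big(j_+\partial_uf+\frac{c_{++}}r\partial_xf\Big)(d_rz)\\
+O\Big(\frac Kr(1+y^-+|d_rz|)\Big).
\end{multline}
\end{lem}

\begin{proof}
The first derivatives of $f^{[r]}$ are $O(K/r)$, and $\partial_u^2f^{[r]}=O(K/r^3)$. All its other derivatives of orders $2$ and $3$ are $O(K/r^4)$. Apply Taylor's formula, with \eqref{eq:drift} and \eqref{eq:B}.
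\end{proof}

We call the second term in \eqref{eq:taylor} the \emph{reset term}. The next lemma controls $y^-$.

\begin{lem}\label{lem:y}
Let $\bar\rho=(R_0^{12}+\rho^{12})^{1/12}$, with $R_0$ a sufficiently large constant. For $p\in\{0,1/2\}$, the function $Y_p=e^{-y}\bar\rho^{-p}$ satisfies
$$AY_p\le-c(1+x^++|y|)Y_p+C\bar\rho^{-p}.$$
\end{lem}

\begin{proof}
The formula for $A$ gives $e^yAe^{-y}\le-c(x^++y^-)+C(1+y^+)$. We have $|\nabla\log\bar\rho|\le\bar\rho^{-2}$. By \eqref{eq:B}, the weight therefore changes $AY_p/Y_p$ by at most
$$C(1+|x|+|y|)\bar\rho^{-2}\le C+CR_0^{-2}(x^++|y|).$$
For large $R_0$, then, $AY_p/Y_p\le-c(x^++y^-)+C(1+y^+)$. To conclude, note that $e^{-y}(C'(1+y^+)-c'y^-)$ is bounded above for all $c',C'>0$.
\end{proof}

\subsection{Occupation measures}
We prove both theorems through a sequence of finite measures $G_n$, defined in one of two settings.

\emph{Setting (a).} Fix $q,\lambda>0$ and put $\ell=\lambda$. Take starting points $z_n$ such that
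\begin{equation}\label{eq:good}
\rho(z_n)=o(n),\qquad e^{-y(z_n)}\le n.
\end{equation}
Put $k=q/(n\log n)+\lambda x^+/n^4$, $\iota_n(f)=f(z_n)/n$, and
$$G_n(f)=\frac1nE_{z_n}\int_0^\infty e^{-\int_0^tk(X(s))ds}f(X(t))\,dt.$$

\emph{Setting (b).} Suppose that $\theta<0$ and $\theta^2<4D$. Put $\lambda=0$, $k=0$, $\iota_n=0$, $q=\ell=1$, and
$$G_n=\frac{\mu_n}{1/\log n+\mu_n(x^+)/n^3}.$$
The denominator is finite, by \eqref{eq:V} below.

In both settings $(\theta,D,\lambda)$ is regular, and
\begin{equation}\label{eq:norm}
q\,\frac{G_n(1)}{\log n}+\ell\,\frac{G_n(x^+)}{n^3}=1.
\end{equation}
Dynkin's formula gives $G_n((A-k)f)=-\iota_n(f)$ for $f\in C^1_c(\R^2)$. It also gives the usual comparison inequality: if $f,f_1,f_2\ge0$, and $f$ is continuous and $C^1$ along the flow, then
\begin{equation}\label{eq:comp}
(A-k)f\le f_2-f_1\quad\Longrightarrow\quad G_n(f_1)\le G_n(f_2)+\iota_n(f).
\end{equation}
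(Use localisation in setting (a), and bounded concave truncations of $f$ in setting (b).) Put
$$J_n=1+G_n(\rho\le1)+\sup_{r\ge1}G_n(r\le\rho\le2r).$$
We shall prove that $J_n$ is bounded. For now, Lemma \ref{lem:y} and \eqref{eq:comp} give
\begin{equation}\label{eq:ybounds}
G_n(e^{-y})\le C\log n,\qquad G_n(y^-\bar\rho^{-1/2})\le G_n\big((1+x^++|y|)Y_{1/2}\big)\le CJ_n.
\end{equation}

We begin with the largest scale. Recall that $G^n_n$ is the image of $G_n$ under $d_n$.

\begin{prop}\label{prop:top}
For every $\varepsilon>0$, the sequence $G_n^n(\rho\ge\varepsilon)$ is bounded. Moreover,
$$\lim_{R\to\infty}\limsup_n G_n^n\big((1+x^+)1_{\{|z|\ge R\}}\big)=0.$$
\end{prop}

\begin{proof}
{\bf Part 1.} Consider setting (a). We have $G_n(x^+)\le Cn^3$ by \eqref{eq:norm}, and
$$Ay^+\le-\nu_-y^++C(1+x^+),\qquad Ax^-\le-\nu_+x^-+C(1+y^+).$$
With \eqref{eq:comp} and \eqref{eq:ybounds}, this gives $G_n(|x|+|y|+|u|)\le Cn^3$.

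Let $\langle u\rangle=\sqrt{1+u^2}$ and $f=2\langle u\rangle-(u/\langle u\rangle)^3\tanh x$. This function is positive and has bounded derivatives. For $u<0$ it satisfies $\partial_uf\le-\frac12|\partial_xf|$, so its reset term at $r=n$ is nonpositive. Also,
$$L_{n,n}f=-u^4\langle u\rangle^{-3}\cosh^{-2}x+O(|x|).$$
Hence \eqref{eq:taylor} and \eqref{eq:comp} give
$$G_n^n\big(|x|+u^4\langle u\rangle^{-3}\cosh^{-2}x\big)\le C.$$
The integrand is positive on $\Omega$ and tends to infinity with $|z|$. This proves the first assertion, and shows that $G_n^n(|z|\ge R)\to0$ as $R\to\infty$, uniformly in $n$.

Next take $f=1-\chi(|z|/R)$. Its reset term is again nonpositive, and $|L_{n,n}f|\le C1_{\{|z|\ge R\}}$. Keeping the killing term in \eqref{eq:comp}, we get
$$\lambda G_n^n(x^+1_{\{|z|\ge2R\}})\le CG_n^n(|z|\ge R)+C_R\frac{\log n}n.$$
This proves the second assertion.

{\bf Part 2.} Consider setting (b). Write $(\xi,\eta)=d_nz$, $\theta_n=n\tr M$ and $D_n=n^2\det M$. Let $V=D_n\xi^2+\theta_n\xi\eta+\eta^2$. This form is uniformly positive definite, and is a multiple of the form used in \cite{rl} in the positive quadrant. The linear part of the drift \eqref{eq:drift} contributes exactly $\theta_nV$ to $nAV$. On $B$ we have $\eta<0$ and $|\xi|\le C|\eta|/n$, so there the drift terms in $x^-$ make a nonpositive contribution. The jumps of $(\xi,\eta)$ are $O(n^{-2})$, and $|\xi|\le\xi^++C(|\eta|/n+y^-/n^3)$. Hence
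\begin{equation}\label{eq:V}
\begin{aligned}
nAV&\le\theta_nV+C\xi^++\frac Cn(1+y^-)(\sqrt V+n^{-2})\\
&\le\frac\theta2V+C\xi^++\frac C{n^2}(1+y^-)^2.
\end{aligned}
\end{equation}
Lemma \ref{lem:y} gives $\mu_n(e^{-y})\le C$. Since $\xi^+\le C\sqrt V$, we get first $\mu_n(V)<\infty$, and then $\mu_n(V)\le C\mu_n(\xi^+)+Cn^{-2}$. Thus $G_n^n(|z|^2)\le C$, which implies both assertions.
\end{proof}

\begin{prop}\label{prop:limit}
Let $r=r_n\to\infty$, with either $r=n$ or $r=o(n)$. The measures $G_n^r/J_n$ are vaguely relatively compact on $\Omega$. Their limit points are multiples of $\m$ in the first case, and of $\m_0$ in the second.

Moreover, there is a constant $s_0$ such that, uniformly for $s_0\le s\le r\le n$,
\begin{equation}\label{eq:flux}
|G_n^r(\omega)-G_n^s(\omega)|\le CJ_n\Big(\frac rn+\frac1{\sqrt s}\Big)+o(1).
\end{equation}
\end{prop}

\begin{proof}
{\bf Part 1.} Compactness and the two bounds required for admissibility follow from the definition of $J_n$ and from Proposition \ref{prop:top}.

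Apply \eqref{eq:taylor} to $f=1-\chi_1$, at a scale $r'$ comparable to $r$. By \eqref{eq:B}, the reset term is nonpositive, and it is at most $-cx^-/r'$ on $B\cap\{5r'/4\le\rho\le7r'/4\}$. The other terms are $O(1+y^-/r')1_{\{r'/2\le\rho\le4r'\}}$. Also $\iota_n(f^{[r']})\le\iota_n(\rho)\to0$. By \eqref{eq:comp} and \eqref{eq:ybounds}, for every compact $H\subset\Omega$,
\begin{equation}\label{eq:xminus}
G_n(x^-1_{\{d_rz\in H\}})\le C_H\,rJ_n.
\end{equation}
Here we used $x^-\le Cy^-$ off $B$. Since $d_r$ divides $x$ by $r^3$, all limit points are carried by $\{x\ge0\}$.

Now let $f\in C_c^\infty(\Omega)$ vanish on $\Gamma$. By \eqref{eq:B}, $\partial_uf(d_rz)=O(1/r)$ on $B$. So, by \eqref{eq:xminus}, the $G_n$-integral of the reset term is $O(J_n/r)$. By \eqref{eq:ybounds}, that of the remainder in \eqref{eq:taylor} is $O(J_n/\sqrt r)$. Finally, $|\iota_n(f^{[r]})|\le C\iota_n(\rho)\to0$. Dynkin's formula therefore gives
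$$G^r_n\big(L_{n,r}f-\lambda(r/n)^4x^+f\big)=o(J_n).$$
So the limit points are admissible, for $L$ in the first case and for $L_0$ in the second. Now apply Proposition \ref{prop:unique}.

{\bf Part 2.} Let $f=h(\chi_r-\chi_s)$. At a given point $z$, write $f=\tilde f^{[\rho(z)]}$. The derivatives of $\tilde f$ on $\{1/2\le\rho\le2\}$ are bounded, uniformly in $r,s,z$. If $z\in B$, then $d_{\rho(z)}z$ is within $C/\rho(z)$ of $\Gamma$. By Lemma \ref{lem:h}, $\nabla\tilde f=O(\rho(z)^{-2})$ at that point, and the reset term is $O(1/\rho(z))$. Thus
$$(A-k)f=\omega\circ d_s-\omega\circ d_r+O\Big(\frac\rho n+\frac{1+y^-}\rho\Big)1_{\{s/2\le\rho\le4r\}}.$$
Integrate against $G_n$, sum over dyadic annuli, and use \eqref{eq:ybounds} and $\iota_n(f)\le C\iota_n(\rho)\to0$. This gives \eqref{eq:flux}.
\end{proof}

The next result says that the process does not linger at any scale. This is where positive baselines are needed.

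\begin{prop}\label{prop:bounded}
The sequence $J_n$ is bounded.
\end{prop}

\begin{proof}
Suppose that $J_n\to\infty$ along a subsequence.

{\bf Part 1.} Let $f_0=h-KW_{1/2}-Y_{1/2}$, with $K$ large. On $\{f_0>0\}$ we have $C\rho\ge h\ge cK\rho^{1/2}$, so both $\rho$ and $h$ are at least $cK^2$. On $B$, the bound $|\partial_xh|\le C/|u|$ gives $h\le C|x|/|u|\le C$. So $\{f_0>0\}$ does not meet $B$.

At a point where $f_0>0$ and $\rho\le2n$, apply \eqref{eq:taylor} with $r=\rho(z)$ to $h-Kr^{-1/2}W_{1/2}$. As $Kr^{-1/2}\le C$, the error constants do not depend on $K$. Since $x^-\le Cy^-$, Lemma \ref{lem:h} gives $L_0W_{1/2}(d_rz)\le-c+Cy^-/r^3$. Adding the bound of Lemma \ref{lem:y}, we find
$$Af_0\ge(cK-C)\rho^{-1/2}+y^-(c\rho^{-1/2}-C\rho^{-1})-C\rho/n\ge\rho^{-1/2}-C\rho/n$$
if $K$ is large enough. Fix such a $K$.

Let $f=\zeta(f_0)$. It is smooth on $\R^2$, it satisfies $0\le f\le C\rho$, and $Af\ge\zeta'(f_0)Af_0$ by convexity. Take $r=\varepsilon n$ with $\varepsilon<1$. We have
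$$A(f\chi_r)=\chi_rAf+fA\chi_r+\mathcal C,$$
where $\mathcal C$ is the sum, over the two jumps, of the rate times the product of the increments of $f$ and $\chi_r$. The last two terms vanish outside $\{r/2\le\rho\le4r\}$. On this set, $fA\chi_r=O(1+y^-/r)$ by \eqref{eq:taylor}, since $f=0$ on $B$. The increments of $f$ and $\chi_r$ are $O(1/r+Y_{1/2})$ and $O(r^{-2})$, so
$$\mathcal C=O\big(1+r^{-2}(1+x^++y^+)Y_{1/2}\big).$$
Moreover $kf\chi_r\le C\chi_r\rho/n$, and $G_n((A-k)(f\chi_r))\le0$ by Dynkin's formula. By \eqref{eq:ybounds} and Proposition \ref{prop:top},
$$G_n\big(\zeta'(f_0)\rho^{-1/2}\chi_r\big)\le C\varepsilon J_n+C_\varepsilon+o(J_n).$$
Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:ignite}
G_n(f_0\ge1,\ \rho\le R')=o(J_n)\qquad\text{for every }R'.
\end{equation}

{\bf Part 2.} Fix $R$ and a large integer $l$, and start the process in $\{\rho\le R\}$. With probability bounded below, uniformly in $n$ and in the starting point, there are exactly $l$ excitatory spikes and no inhibitory spike during $[0,1/l]$. On this event $k$ stays bounded, and at time $1/l$ we have $cl\le u\le Cl$, $|x|\le Cl$ and $y\ge0$. At such a point $f_0\ge cl^{1/2}-Cl^{1/4}-1\ge1$.

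The measure $G_n$ is excessive for the process killed at rate $k$. Hence, for a suitable $R'$,
$$G_n(\rho\le R)\le C_R\,G_n(f_0\ge1,\ \rho\le R')=o(J_n),$$
by \eqref{eq:ignite}.

{\bf Part 3.} We can therefore choose $r_n$ with $G_n(r_n\le\rho\le2r_n)\ge J_n/2$. We have $r_n\to\infty$ by Part 2, and $r_n=o(n)$ by Proposition \ref{prop:top}. Apply \eqref{eq:flux} with $s=r_n$ and $r=\varepsilon n$. As $G_n^{\varepsilon n}(\omega)$ is bounded for each $\varepsilon$, we get $G_n^{r_n}(\omega)=o(J_n)$. By Proposition \ref{prop:limit}, and since $\m_0(\omega)>0$, it follows that $G_n^{r_n}/J_n\to0$ vaguely. This contradicts the choice of $r_n$.
\end{proof}

\begin{prop}\label{prop:main}
Let $\kappa=(3q+\ell/w(\lambda))^{-1}$. Then $G_n^n\to\kappa\m$ vaguely, and $G_n^{r_n}\to\kappa\m_0$ vaguely whenever $r_n\to\infty$ and $r_n=o(n)$. Moreover, for $0<\alpha<1$,
\begin{equation}\label{eq:masses}
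\frac{G_n(x^+)}{n^3}\to\frac\kappa{w(\lambda)},\qquad\frac{G_n(1)}{\log n}\to3\kappa,\qquad\frac{G_n(\rho\le n^\alpha)}{\log n}\to3\kappa\alpha.
\end{equation}
\end{prop}

\begin{proof}
By Propositions \ref{prop:limit} and \ref{prop:bounded}, every subsequence has a further subsequence along which $G_n^n\to\kappa\m$ for some $\kappa\ge0$. We work along it and identify $\kappa$ at the end. We have $\m(x)=1/w(\lambda)$ and $G_n^n(x^+1_{\{\rho\le\varepsilon\}})\le C\varepsilon^3$. With Proposition \ref{prop:top}, this gives the first limit in \eqref{eq:masses}.

By \eqref{eq:flux},
$$\limsup_n|G_n^{r_n}(\omega)-\kappa\m^\varepsilon(\omega)|\le C\varepsilon.$$
Letting $\varepsilon\to0$ gives $G_n^{r_n}(\omega)\to\kappa\m_0(\omega)$. So $G_n^{r_n}\to\kappa\m_0$, by Proposition \ref{prop:limit}.

The measure $\m_0$ is the image of $x^{-1}dx\otimes Q_1(ds)$ under $(x,s)\mapsto(x,x^{2/3}s)$, and here $Q_1$ is a probability measure. Since $\rho(x,x^{2/3}s)=x^{1/3}\rho(1,s)$, the image of $\m_0$ under $\rho$ is $3\,d\rho/\rho$. Hence $G_n(r\le\rho<er)\to3\kappa$, uniformly for $\log n\le r\le n/\log n$. By Propositions \ref{prop:top} and \ref{prop:bounded}, the remaining scales carry mass $O(\log\log n)$. This proves the other two limits in \eqref{eq:masses}. Finally, \eqref{eq:norm} gives $3q\kappa+\ell\kappa/w(\lambda)=1$.
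\end{proof}

Both theorems now follow from Proposition \ref{prop:main}.

\begin{proof}[Proof of Theorem \ref{theo:count}]
1) Put $S_n(t)=n^{-4}\int_0^{tn\log n}x^+(X(s))\,ds$. Let $T$ be an independent exponential variable of rate $q$. In setting (a),
$$E_{z_n}\big[e^{-\lambda S_n(T)}f(X(Tn\log n))\big]=\frac{qG_n(f)}{\log n}.$$
By Proposition \ref{prop:main}, the total mass of this measure tends to $q/(q+\Psi(\lambda))$. This holds for all starting points satisfying \eqref{eq:good}. So it holds uniformly on $\{\rho\le\varepsilon_nn,\ e^{-y}\le n\}$, for any sequence $\varepsilon_n\to0$. By Proposition \ref{prop:top} and \eqref{eq:ybounds}, the mass outside this set tends to zero if $\varepsilon_n\to0$ slowly enough. We may thus iterate, using the Markov property.

Fix $\lambda_1>\dots>\lambda_l>0$. With $\tau_j=t_1+\dots+t_j$ and $\tau_0=0$, put
$$H_n(t_1,\dots,t_l)=E\exp\Big(-\sum_j\lambda_j\big(S_n(\tau_j)-S_n(\tau_{j-1})\big)\Big).$$
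The iteration shows that the Laplace transform of $H_n$ at $(q_1,\dots,q_l)$ tends to $\prod_j(q_j+\Psi(\lambda_j))^{-1}$. Hence $H_n$ converges weakly to $\exp(-\sum_jt_j\Psi(\lambda_j))$. The limit is continuous and $H_n$ is non-increasing in each variable, so the convergence is pointwise. In particular, $e^{-t\Psi}$ is the Laplace transform of a sub-probability measure for every $t$. So $\Psi$ is the exponent of a possibly killed subordinator, and the finite-dimensional distributions of $S_n$ converge to those of this subordinator.

By the time change theorem, $Z^i_+(tn\log n)$ is a unit Poisson process evaluated at $a^i_+tn\log n+\sigma_n^2n^4S_n(t)$. The law of large numbers concludes the proof of 1).

2) Put $P(\gamma)=\gamma^2-\theta\gamma+D$. For $\lambda>0$, the function $\gamma(s)=\psi'(s)+\theta$ is non-decreasing, and $\gamma(0+)=\lambda/w=3\Psi(\lambda)>0$ by \eqref{eq:psi}. Differentiating $\psi\gamma=F$ gives
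$$-\psi(s)\gamma'(s)=P(\gamma(s))-s.$$
Thus $P(\gamma(s))\ge s$ on $(0,s_+]$, with equality at $s_+$. As $s_+>D$, the number $\gamma(s_+)$ is the only positive root of $P-s_+$. It exceeds $\gamma_*$ and stays bounded as $\lambda\to0$. Since $\gamma(s)$ cannot be a root of $P$ for $0<s\le s_+$, we get $\gamma(0+)\ge\gamma_*$.

Suppose that $\gamma(0+)\ge b>\gamma_*$ along a sequence $\lambda\to0$. Put $2\varepsilon=\min_{[b,\infty)}P>0$. Then $s_+\ge2\varepsilon$ and $w\le\lambda/b$. Also $-\psi(s)\le w+|\theta|s$. Hence $\gamma'(s)\ge\varepsilon/(w+|\theta|s)$ on $(0,\varepsilon)$, which forces $\gamma(s_+)\to\infty$. This contradiction proves 2).

3) For $\theta=0$, integrating \eqref{eq:psi} gives
$$w^2=-2\int_0^{s_+}F=\tfrac13s_+^2(2\Delta-D).$$
Since $\lambda=s_+(\Delta-D)/2$, the formula for $\Psi$ follows. For $D=0$ it reads $\Psi(\lambda)=(\lambda/288)^{1/4}$. To obtain \eqref{eq:stable}, define $n$ by $n\log n=t$, so that $n\sim t/\log t$, and apply 1) with constant coefficients.
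\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:stat}]
In setting (b), we have $\mu_n=G_n/G_n(1)$ and $G_n(1)\sim3\kappa\log n$.

1) This is the first limit in \eqref{eq:masses}, since $X_+=\sigma_n^2x$.

2) The tail estimate follows from $G_n^n\to\kappa\m$, Proposition \ref{prop:top}, and the form of the $x$-marginal of $\m$. By \eqref{eq:masses}, the law of $\log\rho/\log n$ under $\mu_n$ tends to the uniform law on $[0,1]$. Summing over annuli as in the proof of Proposition \ref{prop:main}, we also get
$$\limsup_n\mu_n(x\le\varepsilon\rho^3)\le\tfrac13\m_0(1\le\rho\le e,\ x\le\varepsilon\rho^3).$$
The right side tends to zero with $\varepsilon$. As $x\le\rho^3$ everywhere, we conclude that $\mu_n(X_+\le n^\alpha)\to\alpha/3$.
\end{proof}

\end{document}
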